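# Monitoring Each Coordinate Accelerates PDHG through Its Step Sizes Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive rules for the primal-dual hybrid gradient (PDHG) usually tune the ratio between the primal and dual step sizes. On linear programs, all constant ratios give the same asymptotic rate, and acceleration is obtained by adding restarts or Halpern anchoring to the algorithm. We ask whether monitoring the iterates and acting only on the step sizes can give the same acceleration. We show that it can, as soon as one of the two proximable functions is separable. Each coordinate sets its own step size by a hysteresis rule, within a range of relative width $O(h)$ below any admissible constant step size. The iterates converge, and the residual of the last iterate is $O(1/(\sqrt k+hk))$. Under an error bound with unknown constant $\kappa$, precision $\epsilon$ is reached in $O(\min(\kappa^2,\kappa/h)\log(1/\epsilon))$ iterations. For fixed $h$, these are the orders achieved by Halpern's iteration and by restarted PDHG. Both bounds are dimension-free and optimal, up to constants, among all rules confined to the same range. We also show that, under the usual step size condition, neither adaptive scalar steps nor predetermined diagonal steps can accelerate.

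## 1 Introduction

The speed of the Primal-Dual Hybrid Gradient [CP11] depends strongly on its step sizes, and several rules adjust them during the run. Goldstein et al. [GLY15] balance the primal and dual residuals, and the solver PDLP [ADH+21] balances the primal and dual displacements. Fercoq [Fer24] estimates the current rate from the oscillations of the residual norm and searches for the ratio of step sizes that makes it best. The convergence theorems of [GLY15, Fer24] guarantee that adaptation is safe, but they do not show a gain.

On linear programs there seems to be nothing to gain. With constant steps, the asymptotic rate depends only on the product of the step sizes [LFP18]. It is therefore concluded in [Fer24] that the rules studied there cannot affect this rate, and the experiments of that paper find restarts much more effective.

Theory gives the same picture. With constant steps, the residual of the last iterate is $O(1/\sqrt k)$, and $O(\kappa^2\log(1/\epsilon))$ iterations suffice under an error bound with constant $\kappa$. Both estimates are tight [LY22]. Halpern's iteration improves the first to $O(1/k)$ [Lie21, PR22]. Restarts improve the second to $O(\kappa\log(1/\epsilon))$ [AHLL23, LY24], see also [Fer22]. All these methods form combinations of the current iterate with earlier ones.

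We ask whether such combinations are needed. *Can PDHG reach the accelerated rates if all we may do is watch its iterates and choose admissible step sizes?*

The answer is yes, provided that the oscillations are monitored coordinate by coordinate. Given a small $h>0$, our rule divides each step size of one block of variables by a number between $1+h$ and $1+3h$. We prove that the residual $r_k$ of the last iterate satisfies
$$
\|r_k\|\le \frac{C\,D_0}{\sqrt k+hk}\qquad\text{and, under an error bound,}\qquad \|r_k\|\le C D_0\exp\Big(-c\Big(\frac1{\kappa^2}+\frac h\kappa\Big)k\Big),
$$
where $D_0$ is the initial distance to the saddle points. Thus a change of one percent in the step sizes is enough to change the order of convergence. The rule does not use $\kappa$, the iteration counter, any global norm or any additional matrix-vector product. It applies to linear and conic programs, including degenerate ones, and to all the test problems of [Fer24].

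We also prove matching lower bounds for every $h$. The same example shows that, within the usual step size condition, an accelerating rule must be both adaptive and non-scalar.

Acceleration by step sizes is known for other algorithms. Long steps accelerate gradient descent [AP25], negative steps accelerate gradient descent-ascent on smooth unconstrained problems [SA25], and power-law schedules for min-max problems are studied in [WZCL26]. Our steps are positive and nearly constant, and our problems are nonsmooth. Diagonal steps for PDHG go back to [PC11], and coordinatewise adaptation is familiar from Rprop [RB93].

The idea behind the rule comes from vibration control, where an oscillator is damped by switching its stiffness in phase with its motion [OETW91, Art96]. The opposite effect, parametric resonance, is studied for primal-dual dynamics in [Bae26]. Our memory variable is a play operator [KP89], that is, a scalar sweeping process [Mor77]. To our knowledge, these tools have not been used before to choose the step sizes of PDHG.

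## 2 Problem, notation and primal-dual algorithm

We consider the saddle point problem
$$
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\; L(x,y)=f(x)+f_2(x)+\langle Ax,y\rangle-g^*(y). \tag{1}
$$
The functions $f$ and $g^*$ are proper, convex and lower semi-continuous, and $f_2$ is convex with an $L_f$-Lipschitz gradient. For $z=(x,y)$, let
$$
F(z)=\big(\partial f(x)+\nabla f_2(x)+A^\top y\big)\times\big(\partial g^*(y)-Ax\big).
$$
We assume that the set of saddle points $\mathcal Z_*=F^{-1}(0)$ is nonempty.

### 2.1 Vũ-Condat algorithm with diagonal step sizes

Fix reference step sizes $\tau,\sigma>0$ satisfying the usual condition $\sigma\tau\|A\|^2+\tau L_f/2<1$ [Con13, Vu13]. By working with the variables $x/\sqrt\tau$ and $y/\sqrt\sigma$, **we assume from now on that $\tau=\sigma=1$**. Define
$$
V=\begin{bmatrix}I&A^\top\\A&I\end{bmatrix},\qquad W=V-\frac{L_f}2\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad \mu=\lambda_{\min}(W),
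$$
and write $\|z\|_V^2=\langle Vz,z\rangle$. The step size condition says that $\mu>0$. For instance, $\mu=1/2$ when $f_2=0$ and $\|A\|=1/2$. Since the extreme eigenvalues of $V$ are $1\pm\|A\|$,
$$
\mu I\preceq W\preceq V\preceq(2-\mu)I,\qquad \mu\le 1-L_f/2. \tag{2}
$$

Given positive diagonal matrices $\tau_k$ and $\sigma_k$, iteration $k\ge1$ of PDHG is
$$
\begin{aligned}
y_k&=(I+\sigma_k\partial g^*)^{-1}(y_{k-1}+\sigma_kAx_{k-1}),\\
x_k&=(I+\tau_k\partial f)^{-1}\big(x_{k-1}-\tau_k\nabla f_2(x_{k-1})-\tau_kA^\top(2y_k-y_{k-1})\big).
\end{aligned} \tag{3}
$$
We write the step size of coordinate $i$ as $1/(1+\theta_k^i)$ and set
$$
\Theta_k=\operatorname{diag}(\theta_k^i),\qquad w_k=(w_k^x,w_k^y)=z_{k-1}-z_k,\qquad D_k=\operatorname{dist}(z_k,\mathcal Z_*).
$$
Then (3) is equivalent to
$$
r_k=(p_k,d_k):=(V+\Theta_k)w_k+\big(\nabla f_2(x_k)-\nabla f_2(x_{k-1}),\,0\big)\in F(z_k). \tag{4}
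$$
The vectors $p_k$ and $d_k$ are the primal and dual residuals used in residual balance. If $0\preceq\Theta_k\preceq\mu I$, then (2) gives $\|r_k\|\le4\|w_k\|$.

We shall use two standard inequalities. The operator $F-(\nabla f_2,0)$ is monotone. Moreover, cocoercivity of $\nabla f_2$ [BC11] gives $\langle\nabla f_2(x)-\nabla f_2(x'),x-x'-e\rangle\ge-\frac{L_f}4\|e\|^2$ for all $x,x',e$. Comparing (4) first with $0\in F(z_*)$ and then with the next iteration, we obtain
$$
2\langle(V+\Theta_k)w_k,\,z_k-z_*\rangle\ge-\tfrac{L_f}2\|w_k^x\|^2\qquad\text{for all }z_*\in\mathcal Z_*, \tag{5}
$$
$$
2\langle(V+\Theta_{k+1})w_{k+1}-(V+\Theta_k)w_k,\,w_{k+1}\rangle\le\tfrac{L_f}2\|w_{k+1}^x-w_k^x\|^2. \tag{6}
$$

### 2.2 Error bound

We say that the error bound, or metric subregularity, holds on a set with constant $\kappa\ge1$ if
$$
\operatorname{dist}(z,\mathcal Z_*)\le\kappa\operatorname{dist}(0,F(z)) \tag{7}
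$$
for every $z$ in that set. It holds on bounded sets for piecewise linear-quadratic problems, and in particular for linear and convex quadratic programs [LY22, Section 4].

## 3 Bilinear case: limits on what step sizes can do

A small linear program shows which kind of rule we should look for. Let $0<\lambda\le1/4$ and
$$
L(x,y)=\langle Ax,y\rangle,\qquad A=\operatorname{diag}(1/2,\lambda,\lambda).
$$
Here $\mathcal Z_*=\{0\}$, $\mu=1/2$ and $\kappa=1/\lambda$. The subspace $H=\{x^1=y^1=0\}$ is invariant under (3), and $\|r_k\|=\lambda\|z_k\|$ on it.

**Proposition 1.** *Consider iteration (3) on this problem.*

*(a) Suppose that $\tau_k$ and $\sigma_k$ are scalars with $\tau_k\sigma_k\|A\|^2\le1$, chosen by any rule, adaptive or not. If $z_0=(e_2,e_3)$, then $\|z_k\|\ge e^{-4\lambda^2k}\|z_0\|$ for all $k$.*

*(b) Suppose that $\tau_k$ and $\sigma_k$ are diagonal, satisfy $\tau_k^i\sigma_k^i\|A\|^2\le1$, and do not depend on $z_0$. For each $k$, the same inequality holds for $z_0=(e_2,0)$ or for $z_0=(0,e_2)$.*

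*(c) Suppose that all step sizes lie in $[1/(1+3h),1]$, and are chosen by any rule. If $z_0\in H$, then $\|z_k\|\ge\frac34e^{-(\lambda^2+6h\lambda)k}\|z_0\|$ for all $k$.*

*Proof.* For $i\in\{2,3\}$, iteration $k$ multiplies $(x^i,y^i)$ by
$$
\begin{bmatrix}1-2\tau_k^i\sigma_k^i\lambda^2&-\tau_k^i\lambda\\ \sigma_k^i\lambda&1\end{bmatrix}.
$$
We look at determinants, as is done for gradient descent-ascent in [SA25]. In cases (a) and (b), this matrix has determinant $1-\tau_k^i\sigma_k^i\lambda^2\ge1-4\lambda^2\ge e^{-8\lambda^2}$. The product $M$ of the first $k$ matrices therefore satisfies $\|M\|_F^2\ge2\det M\ge2e^{-8\lambda^2k}$.

In case (a), $M$ is the same for $i=2$ and $i=3$, and its columns are $(x_k^2,y_k^2)$ and $(x_k^3,y_k^3)$. Hence $\|z_k\|^2=\|M\|_F^2$, while $\|z_0\|^2=2$. In case (b), the columns of $M$ are the iterates issued from the two starting points, and one of them has squared norm at least $\|M\|_F^2/2$.

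For (c), note that $\frac34I\preceq V\preceq\frac54I$ on $H$ and that $0\preceq\Theta_k\preceq3hI$. From $(V+\Theta_k)w_k=r_k$ we get $\|w_k\|\le\frac43\lambda\|z_k\|$ and $\|w_k\|_V^2\le\frac43\lambda^2\|z_k\|^2$. Since $\langle r_k,z_k\rangle=0$,
$$
\|z_{k-1}\|_V^2=\|z_k\|_V^2+\|w_k\|_V^2-2\langle\Theta_kw_k,z_k\rangle\le(1+2\lambda^2+12h\lambda)\|z_k\|_V^2.
$$
We conclude by induction, using $\sqrt{3/5}\ge3/4$. ∎

**Remark 1.** The rules in (a) and (b) thus need $\Omega(\kappa^2\log(1/\epsilon))$ iterations in the worst case. Taking $\lambda=1/(4\sqrt k)$ also gives $\|r_k\|\ge D_0/(6\sqrt k)$ for them. Part (a) confirms, in the worst case, the conclusion of [Fer24] for every rule that adapts the ratio of the steps.

The rules in (c) need $\Omega(\min(\kappa^2,\kappa/h)\log(1/\epsilon))$ iterations. Taking $\lambda=1/(4(\sqrt k+hk))$ gives $\|r_k\|\ge D_0/(30(\sqrt k+hk))$. We now construct a rule that attains these last two bounds.

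## 4 Adaptive step sizes based on hysteresis

### 4.1 Motivation

This subsection is informal and is not used in the proofs. In the example above, the iterates turn by an angle close to $\lambda$ per iteration, while the squared residual loses only a fraction of order $\lambda^2$.

Changing the step size of a coordinate adds the term $b=\theta w$ to (4). Suppose that we keep $b$ constant for as long as the allowed range of $\theta$ permits. Then $b$ lags behind $w$, and the pair $(w,b)$ describes a loop of area of order $hw^2$ at each half turn. This area is subtracted from the squared residual, which now loses a fraction of order $h\lambda$ per iteration.

We must also prevent these changes from driving the iterates away. A second variable $\xi$ takes care of this by selecting the lower or the upper half of the range of $\theta$.

### 4.2 The adaptive algorithm

We assume that **at least one of $f$ and $g^*$ is separable**. Let $\mathcal I$ be the set of all coordinates of the corresponding block, and write this function as $\sum_{i\in\mathcal I}\varphi_i(z^i)$. The other block keeps its reference step size, so $\theta_k^i=0$ for $i\notin\mathcal I$.

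At iteration $k$, let $q=-Ax_{k-1}$ if $\mathcal I$ is the dual block, and $q=\nabla f_2(x_{k-1})+A^\top(2y_k-y_{k-1})$ if it is the primal block. In both cases, $q$ does not depend on $\Theta_k$. With step size $1/(1+\theta)$, coordinate $i\in\mathcal I$ would have $w_k^i=\omega(\theta)$, where
$$
\omega(\theta)=z_{k-1}^i-\operatorname{prox}_{\varphi_i/(1+\theta)}\Big(z_{k-1}^i-\frac{q^i}{1+\theta}\Big).
$$

> **Algorithm 1: PDHG with hysteretic step sizes**
>
> Choose $z_0$ and $0<h\le\mu/8$. Set $b_0=\xi_0=0$. For $k\ge1$, run iteration (3), choosing $\theta_k^i$ for each $i\in\mathcal I$ as follows.
>
> 1. Let $s=\operatorname{sign}\omega(2h)\in\{-1,0,1\}$. Set $J_k^i=[2h,3h]$ if $s\,\xi_{k-1}^i\ge0$, and $J_k^i=[h,2h]$ otherwise. Write $J_k^i=[\theta_-,\theta_+]$.
> 2. If $s\,b_{k-1}^i\le\theta_-|\omega(\theta_-)|$, set $\theta_k^i=\theta_-$.
>
>    Otherwise, if $s\,b_{k-1}^i\ge\theta_+|\omega(\theta_+)|$, set $\theta_k^i=\theta_+$.
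>
>    Otherwise, set $\theta_k^i=b_{k-1}^i/\hat\omega$, where $\hat\omega=z_{k-1}^i-\operatorname{prox}_{\varphi_i}(z_{k-1}^i-q^i+b_{k-1}^i)$.
> 3. Set $b_k^i=\theta_k^iw_k^i$ and $\xi_k^i=\xi_{k-1}^i+(3-\theta_k^i/h)\,w_k^i$.

Each coordinate in $\mathcal I$ stores two numbers and evaluates at most three scalar proximal operators per iteration. The variables $b_k$ and $\xi_k$ serve only to select the step sizes.

Let $P$ be the orthogonal projection onto the coordinates in $\mathcal I$. We extend $b_k$ and $\xi_k$ by zero outside $\mathcal I$, so that $b_k=\Theta_kw_k$, and we define
$$
u_k=Pw_k,\qquad v_k=b_k-2hu_k.
$$

**Lemma 1.** *Algorithm 1 is well defined and $\theta_k^i\in J_k^i$. Moreover, for $i\in\mathcal I$ and $k\ge1$:*

*(a) $b_k^i$ is the projection of $b_{k-1}^i$ onto the segment $\{\theta w_k^i:\theta\in J_k^i\}$;*

*(b) if $J_k^i=[2h,3h]$ and $w_k^iw_{k+1}^i>0$, then $J_{k+1}^i=[2h,3h]$;*

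*(c) $|v_k^i|\le h|w_k^i|$ and $v_k^i\xi_{k-1}^i\ge0$.*

*Proof.* The set-valued map $G(t)=q^i+\partial\varphi_i(z_{k-1}^i-t)$ is nonincreasing, and $\omega(\theta)$ is the unique solution of $(1+\theta)t\in G(t)$. If $\omega(\theta)>\omega(\theta')$ had different signs, we would have $(1+\theta)\omega(\theta)>(1+\theta')\omega(\theta')$, contradicting the monotonicity of $G$. Hence $\omega(\theta)$ has sign $s$ for all $\theta\ge0$.

In the first two cases of step 2, (a) follows directly from the test. In the third case, the intermediate value theorem gives $\theta\in(\theta_-,\theta_+)$ with $\theta\omega(\theta)=b_{k-1}^i\ne0$. Then $\omega(\theta)$ solves $t+b_{k-1}^i\in G(t)$, whose unique solution is $\hat\omega$. Thus $\theta_k^i=\theta$ and $b_k^i=b_{k-1}^i$, which proves (a).

We have $J_k^i=[2h,3h]$ exactly when $w_k^i\xi_{k-1}^i\ge0$. Since $v_k^i=(\theta_k^i-2h)w_k^i$, this gives (c). It also gives (b), because $w_k^i\xi_k^i\ge w_k^i\xi_{k-1}^i$ by step 3. ∎

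## 5 Convergence with hysteretic step sizes

Throughout this section, the sequences are generated by Algorithm 1.

### 5.1 Distance to the saddle points

The changes in the step sizes are not damped, so the usual variable metric arguments do not apply. We recover a Fejér inequality in a larger space. Let
$$
U=V+2hP,\qquad a_k=Pz_k+\xi_k,\qquad \Phi_k(z_*)=\|z_k-z_*\|_U^2+h\|a_k-Pz_*\|^2.
$$
By (2), $\mu I\preceq U\preceq U+hP\preceq2I$.

**Lemma 2.** *For all $z_*\in\mathcal Z_*$ and $k\ge1$,*
$$
\|z_k-z_*\|_U^2+\mu\|w_k\|^2+2h\|u_k\|^2\le\|z_{k-1}-z_*\|_U^2+2\langle v_k,z_k-z_*\rangle, \tag{8}
$$
$$
\Phi_k(z_*)+\frac\mu2\|w_k\|^2+2\sum_{i\in\mathcal I}|v_k^i|\,|\xi_{k-1}^i|\le\Phi_{k-1}(z_*). \tag{9}
$$
*In particular, $\|z_k-z_*\|\le\sqrt{2/\mu}\,\|z_0-z_*\|$ and $\sum_{k\ge1}\|w_k\|^2\le4D_0^2/\mu$.*

*Proof.* We have $(V+\Theta_k)w_k=Uw_k+v_k$ and
$$
2\langle Uw_k,z_k-z_*\rangle=\|z_{k-1}-z_*\|_U^2-\|z_k-z_*\|_U^2-\|w_k\|_U^2.
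$$
Inserting these in (5) and using $W\succeq\mu I$ gives (8).

Step 3 of the algorithm can be written as $a_k=a_{k-1}-v_k/h$. Therefore
$$
h\|a_k-Pz_*\|^2=h\|a_{k-1}-Pz_*\|^2-2\langle v_k,a_{k-1}-Pz_*\rangle+\|v_k\|^2/h.
$$
We add this identity to (8). Since $a_{k-1}-Pz_k=\xi_{k-1}+u_k$,
$$
\Phi_k(z_*)+\mu\|w_k\|^2+2h\|u_k\|^2+2\langle v_k,\xi_{k-1}\rangle\le\Phi_{k-1}(z_*)-2\langle v_k,u_k\rangle+\|v_k\|^2/h.
$$
By Lemma 1(c), the last two terms sum to at most $3h\|u_k\|^2$, and every term of $\langle v_k,\xi_{k-1}\rangle$ is nonnegative. As $h\le\mu/2$, we get (9). The last two claims follow from $\Phi_0(z_*)\le2\|z_0-z_*\|^2$. ∎

### 5.2 Decrease of the residual

For constant step sizes, $\|w_k\|_V$ is nonincreasing. The next lemma extends this property and shows that every variation of $b_k$ produces an additional decrease. For $k\ge1$, define
$$
E_k=\|w_k\|_V^2+\sum_{i\in\mathcal I}\alpha_k^i(b_k^i)^2,\qquad
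\alpha_k^i=\begin{cases}7/(12h)&\text{if }J_k^i=[h,2h],\\ 5/(12h)&\text{if }J_k^i=[2h,3h].\end{cases}
$$
In both cases $\alpha_k^i(b_k^i)^2\le4h(w_k^i)^2$. Hence, by (2) and (4),
$$
\mu\|w_k\|^2\le E_k\le2\|w_k\|^2,\qquad \|r_k\|\le4\|w_k\|\le4\sqrt{E_k/\mu}. \tag{10}
$$

**Lemma 3.** *Let $\psi(t)=t|t|$. For all $k\ge1$,*
$$
E_{k+1}+\frac1{12h}\sum_{i\in\mathcal I}|\psi(b_{k+1}^i)-\psi(b_k^i)|\le E_k.
$$

*Proof.* Inequality (6) reads
$$
\|w_{k+1}\|_V^2-\|w_k\|_V^2+\|w_{k+1}-w_k\|_W^2+2\langle b_{k+1}-b_k,w_{k+1}\rangle\le0.
$$
Fix $i\in\mathcal I$. Write $w=w_{k+1}^i$, $b=b_k^i$, $b'=b_{k+1}^i$, $\alpha=\alpha_k^i$, $\alpha'=\alpha_{k+1}^i$ and $\gamma=1/(12h)$. It is enough to prove that
$$
2w(b'-b)\ge\alpha'b'^2-\alpha b^2+\gamma|\psi(b')-\psi(b)|. \tag{11}
$$
With $J_{k+1}^i=[\theta_-,\theta_+]$, the definition of $\alpha'$ gives
$$
1/\theta_+=\alpha'-\gamma,\qquad 1/\theta_-\ge\alpha'+\gamma.
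$$
By symmetry, we may assume that $w\ge0$.

Suppose first that $w=0$ or $b\le0$. Lemma 1(a) gives $b'=\theta_-w$. The left side of (11) is then at least $2b'^2/\theta_-\ge(\alpha'+\gamma)b'^2$. The right side is at most $(\alpha'+\gamma)b'^2-(\alpha-\gamma)b^2$. Since $\alpha\ge\gamma$, (11) holds.

Suppose now that $w>0$ and $b>0$. Then $w_k^i>0$, and Lemma 1(b) gives $\alpha'\le\alpha$. It is thus enough to prove (11) with $\alpha$ replaced by $\alpha'$. The case $b'=b$ is clear. In the other two cases, we use Lemma 1(a) and $2b'(b'-b)\ge b'^2-b^2$.

- If $b'>b$, then $b'=\theta_-w$, and $2w(b'-b)\ge(b'^2-b^2)/\theta_-\ge(\alpha'+\gamma)(b'^2-b^2)$.
- If $b'<b$, then $b'=\theta_+w$, and $2w(b'-b)\ge(b'^2-b^2)/\theta_+=(\alpha'-\gamma)(b'^2-b^2)$.

As $b$ and $b'$ are positive, these are the required inequalities. ∎

### 5.3 Progress over a window of iterations

It remains to show that $b_k$ has to vary. Fix integers $k,T\ge1$ and let $z_*$ be the projection of $z_k$ onto $\mathcal Z_*$. In this subsection we write
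$$
S=\sum_{j=k+1}^{k+T}\|u_j\|,\qquad R=\|z_k-z_*\|+\|z_{k+T}-z_*\|,\qquad \Delta=E_k-E_{k+T},\qquad M=\max_{k\le j\le k+T}\|w_j\|.
$$
The first lemma says that, when $\Delta$ is small, the path length of the monitored block is controlled by the distance between the endpoints.

**Lemma 4.** $S\le\frac32R+4T\sqrt{\Delta/h}$.

*Proof.* For $i\in\mathcal I$, let $\beta^i$ be a value of largest modulus among $b_k^i,\dots,b_{k+T}^i$. Call $i$ *steady* if $\beta^i\ne0$ and $b_j^i/\beta^i\ge1/2$ for all $j\in\{k,\dots,k+T\}$. Let $\bar u_j$ and $\bar\beta$ be the restrictions of $u_j$ and $\beta$ to the steady coordinates, extended by zero.

If $i$ is not steady, the total variation of $\psi(b_j^i)$ over the window is at least $\frac34(\beta^i)^2$. By Lemma 3, the sum of $(\beta^i)^2$ over these coordinates is at most $16h\Delta$. Since $|u_j^i|\le|\beta^i|/h$, we get
$$
\|u_j-\bar u_j\|\le4\sqrt{\Delta/h}.
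$$

If $i$ is steady, then $hu_j^i/\beta^i\in[1/6,1]$, so that $(hu_j^i-\beta^i/6)(\beta^i-hu_j^i)\ge0$. Summing over the steady coordinates,
$$
\tfrac76h\langle\bar\beta,\bar u_j\rangle\ge h^2\|\bar u_j\|^2+\tfrac16\|\bar\beta\|^2\ge\tfrac2{\sqrt6}h\|\bar\beta\|\,\|\bar u_j\|.
$$
Hence $\langle\bar\beta,w_j\rangle\ge\frac23\|\bar\beta\|\,\|\bar u_j\|$. Summing over $j=k+1,\dots,k+T$ gives
$$
\sum_j\|\bar u_j\|\le\tfrac32\|z_k-z_{k+T}\|\le\tfrac32R,
$$
which also holds if no coordinate is steady. The triangle inequality concludes the proof. ∎

The second lemma explains why it is enough to monitor one block. A primal step lowers the Lagrangian and a dual step raises it, while its value must stay close to $L(z_*)$. The two blocks therefore balance each other over a long window. This is an analogue of the virial theorem of mechanics.

**Lemma 5.** $\mu\sum_{j=k+1}^{k+T}\|w_j\|^2\le4MR+6MS$.

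*Proof.* For $j\ge1$, we have $x_j\in\operatorname{dom}f$ and $y_j\in\operatorname{dom}g^*$. By (4), for all $x\in\operatorname{dom}f$ and $y\in\operatorname{dom}g^*$,
$$
L(x,y_j)\ge L(z_j)+\langle p_j,x-x_j\rangle,\qquad L(x_j,y)\le L(z_j)-\langle d_j,y-y_j\rangle. \tag{12}
$$
Since $L(x_*,y_j)\le L(z_*)\le L(x_j,y_*)$, it follows that $|L(z_j)-L(z_*)|\le\|r_j\|\,\|z_j-z_*\|$. With (10), this gives
$$
|L(z_k)-L(z_{k+T})|\le4MR. \tag{13}
$$

Let $k<j\le k+T$, and suppose first that $\mathcal I$ is the dual block. The primal step size is 1, so that
$$
w_j^x+A^\top w_j^y-\nabla f_2(x_{j-1})-A^\top y_j\in\partial f(x_j).
$$
The subgradient inequality for $f$ and the descent lemma for $f_2$ give
$$
L(z_j)-L(x_{j-1},y_j)\le-(1-L_f/2)\|w_j^x\|^2-\langle Aw_j^x,w_j^y\rangle\le-\mu\|w_j^x\|^2+M\|u_j\|.
$$
By (12) at index $j-1$,
$$
L(x_{j-1},y_j)-L(z_{j-1})\le\langle d_{j-1},w_j^y\rangle\le4M\|u_j\|.
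$$
Adding these two inequalities and using $\mu\|w_j^y\|^2\le M\|u_j\|$, we obtain
$$
\mu\|w_j\|^2\le L(z_{j-1})-L(z_j)+6M\|u_j\|.
$$

Suppose now that $\mathcal I$ is the primal block. Then $d_j=w_j^y+Aw_j^x$, and (12) gives
$$
\begin{aligned}
L(z_j)-L(x_j,y_{j-1})&\ge\langle d_j,w_j^y\rangle\ge\|w_j^y\|^2-M\|u_j\|,\\
L(x_j,y_{j-1})-L(z_{j-1})&\ge-\langle p_{j-1},w_j^x\rangle\ge-4M\|u_j\|.
\end{aligned}
$$
As $\|w_j^x\|^2\le M\|u_j\|$, we obtain
$$
\mu\|w_j\|^2\le L(z_j)-L(z_{j-1})+6M\|u_j\|.
$$
In both cases, we sum over $j$ and use (13). ∎

**Proposition 2.** *Let $\rho=3\cdot10^{-5}\mu^3h$. For all integers $k,T\ge1$:*

*(a) if $T\sqrt{E_k}\ge208D_k/\mu^2$, then $E_{k+T}\le(1-\rho)E_k$;*

*(b) if $T\le\mu^2/(10h^2)$, then $E_{k+T}\le16D_k^2/(\mu T)$.*

*Proof.* Let $t_j=\|z_j-z_*\|_U$. By (8) and Lemma 1(c), $t_j^2\le t_{j-1}^2+2h\|u_j\|t_j/\sqrt\mu$. This implies $t_j\le t_{j-1}+2h\|u_j\|/\sqrt\mu$. Therefore, for $k\le j\le k+T$,
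$$
\|z_j-z_*\|\le\sqrt{2/\mu}\,D_k+2hS/\mu. \tag{14}
$$

(a) Since $h\le\mu/8$, (14) gives $R\le(1+\sqrt2)D_k/\sqrt\mu+S/4$. Inserting Lemma 4 and solving for $R$,
$$
R\le4D_k/\sqrt\mu+\tfrac85T\sqrt{\Delta/h}.
$$
Lemmas 4 and 5 now give
$$
\mu\sum_{j=k+1}^{k+T}\|w_j\|^2\le13MR+24MT\sqrt{\Delta/h}\le52MD_k/\sqrt\mu+45MT\sqrt{\Delta/h}.
$$
We may assume that $E_k>0$. Set $\eta=\Delta/E_k\in[0,1]$. By (10) and Lemma 3, $M\le\sqrt{E_k/\mu}$, and $\|w_j\|^2\ge(1-\eta)E_k/2$ throughout the window. Dividing by $\mu TE_k/2$, we get
$$
1-\eta\le\frac{104D_k}{\mu^2T\sqrt{E_k}}+90\sqrt{\frac\eta{\mu^3h}}.
$$
The first term on the right is at most $1/2$, and $\eta\le\sqrt{\eta/(\mu^3h)}$. Thus $\eta\ge\mu^3h/182^2\ge\rho$.

(b) We sum (8) over the window and use (14):
$$
\mu\sum_{j=k+1}^{k+T}\|w_j\|^2\le2D_k^2+2hS\big(\sqrt{2/\mu}\,D_k+2hS/\mu\big)\le4D_k^2+5h^2S^2/\mu.
$$
We have $S^2\le T\sum_j\|w_j\|^2$ and $5h^2T/\mu\le\mu/2$. Hence $\sum_j\|w_j\|^2\le8D_k^2/\mu$. Finally, $TE_{k+T}\le2\sum_j\|w_j\|^2$ by (10) and Lemma 3. ∎

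### 5.4 Convergence rates

**Theorem 1.** *The sequence $(z_k)$ generated by Algorithm 1 converges to a saddle point of (1). There is a constant $C$, depending only on $\mu$, such that for all $k\ge1$,*
$$
\operatorname{dist}(0,F(z_k))\le\|r_k\|\le\frac{C\,D_0}{\sqrt k+hk}.
$$
*Moreover, $\|r_k\|=o(1/k)$.*

*Proof.* **The rate.** By Lemma 2, Lemma 3 and (10),
$$
E_k\le\frac{8D_0^2}{\mu k}. \tag{15}
$$
Next, let $k_0\ge1$, and let $B$ be any number with $B\ge\sqrt{E_{k_0}}$ and $B\ge208\mu^{-2}\sup_{j\ge k_0}D_j$. We claim that
$$
\sqrt{E_k}\le\frac{4B}{\rho\,(k-k_0+1)}\qquad\text{for all }k\ge k_0. \tag{16}
$$
We may assume that $E_k>0$. As long as $k_l\le k$, define $k_{l+1}=k_l+\lceil B/\sqrt{E_{k_l}}\,\rceil$. Let $\ell$ be the last index with $k_\ell\le k$. Proposition 2(a) gives $E_k\le E_{k_\ell}\le(1-\rho)^{\ell-l}E_{k_l}$ for $l\le\ell$. Since $B\ge\sqrt{E_{k_l}}$,
$$
k-k_0+1\le\sum_{l=0}^{\ell}\frac{2B}{\sqrt{E_{k_l}}}\le\frac{2B}{\sqrt{E_k}}\sum_{l\ge0}(1-\rho)^{l/2}\le\frac{4B}{\rho\sqrt{E_k}}.
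$$
This proves (16).

By Lemma 2 and (15), we may take $k_0=1$ and $B=208\sqrt2\,\mu^{-5/2}D_0$. The stated rate follows from (10), (15), (16) and the inequality $\min(1/\sqrt k,1/(hk))\le2/(\sqrt k+hk)$.

**Convergence of the iterates.** We adapt Opial's argument. By Lemma 2, the sequence $\zeta_k=(z_k,a_k)$ is bounded and $\zeta_k-\zeta_{k-1}\to0$. Since $r_k\to0$ and $F$ has a closed graph, every cluster point of $(z_k)$ belongs to $\mathcal Z_*$.

Choose a cluster point $\bar\zeta=(\bar z,\bar a)$ for which the set $N=\{i\in\mathcal I:\bar a^i\ne\bar z^i\}$ has the largest cardinality. Suppose that $\zeta_k$ does not converge to $\bar\zeta$. For $\delta>0$ small enough, the sequence then leaves the closed ball of center $\bar\zeta$ and radius $\delta$ infinitely often, and $|a^i-z^i|\ge\delta$ on this ball for all $i\in N$.

Take times $n_l\to\infty$ with $\zeta_{n_l}\to\bar\zeta$, and let $j_l$ be the first exit time from the ball after $n_l$. Along a subsequence, $\zeta_{j_l}$ converges to a point $(z',a')$ at distance exactly $\delta$ from $\bar\zeta$.

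For $i\in N$, the relation $a_j-a_{j-1}=-v_j/h$ and (9) give
$$
|a_{j_l}^i-a_{n_l}^i|\le\frac1{h\delta}\sum_{j>n_l}|v_j^i|\,|\xi_{j-1}^i|\longrightarrow0,
$$
so that $a'^i=\bar a^i$. For $i\in\mathcal I\setminus N$, the maximality of $N$ forces $a'^i=z'^i$, so that $a'^i-\bar a^i=z'^i-\bar z^i$. In particular, $\langle a'-\bar a,z'-\bar z\rangle\ge0$.

By (9), $\Phi_k(\bar z)-\Phi_k(z')$ converges. Up to an additive constant, this quantity equals $2\langle Uz_k+ha_k,z'-\bar z\rangle$. Comparing its limits at the two cluster points, we get
$$
\|z'-\bar z\|_U^2+h\langle a'-\bar a,z'-\bar z\rangle=0.
$$
Hence $z'=\bar z$, and then $a'=\bar a$. This contradicts $\delta>0$.

**The little-o estimate.** We now know that $D_j\to0$ and $E_j\to0$. In (16), $B$ can therefore be made arbitrarily small by taking $k_0$ large. ∎

**Theorem 2.** *Suppose that, for some $z_*\in\mathcal Z_*$, the error bound (7) holds with constant $\kappa\ge1$ on the closed ball of center $z_*$ and radius $\sqrt{2/\mu}\,\|z_0-z_*\|$. There are constants $C,c>0$, depending only on $\mu$, such that Algorithm 1 satisfies*
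$$
\frac{D_k}\kappa\le\|r_k\|\le C\,D_0\exp\Big(-c\Big(\frac1{\kappa^2}+\frac h\kappa\Big)k\Big)\qquad\text{for all }k\ge1.
$$

*Proof.* The iterates stay in the ball by Lemma 2. Hence $D_k\le\kappa\|r_k\|\le4\kappa\sqrt{E_k/\mu}$.

Proposition 2(a) therefore applies at every $k$ with $T=\lceil832\kappa\mu^{-5/2}\rceil$. It gives
$$
E_k\le(1-\rho)^{\lfloor(k-1)/T\rfloor}E_1\le2E_1\exp(-c_1hk/\kappa), \tag{17}
$$
where $c_1>0$ depends only on $\mu$.

Now let $T'=\lceil512\kappa^2/\mu^2\rceil$. If $T'\le\mu^2/(10h^2)$, Proposition 2(b) gives $E_{k+T'}\le E_k/2$ for all $k$. Thus
$$
E_k\le2E_1\exp(-c_2k/\kappa^2), \tag{18}
$$
where $c_2>0$ depends only on $\mu$. Otherwise, $513\kappa^2/\mu^2>\mu^2/(10h^2)$, so that $h/\kappa\ge\mu^2/(72\kappa^2)$. In that case (18) follows from (17), after decreasing $c_2$ if necessary.

We take the geometric mean of (17) and (18), and conclude with (10) and (15). ∎

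**Remark 2.** By Remark 1, the dependence on $k$, $\kappa$ and $h$ in both theorems is optimal among all rules whose step sizes stay in $[1/(1+3h),1]$. With $h=\mu/8$, we obtain the rate $O(1/k)$ and the complexity $O(\kappa\log(1/\epsilon))$. The numerical constants are large and we have not tried to optimize them.

**Remark 3.** By (12), $L(x_k,y)-L(x,y_k)\le\langle r_k,z_k-z\rangle$ for all $z=(x,y)$. For fixed $h$, the duality gap of the last iterate, restricted to any bounded set, is therefore $O(1/k)$. The self-centered smoothed gap used in [Fer22, Fer24], with smoothing parameter $\beta>0$, is at most $\|r_k\|^2/(2\beta)=O(1/k^2)$.

## 6 Examples

### 6.1 Linear and conic programs

Consider $\min_x\{\langle c,x\rangle: Ax=e,\ x\in K\}$, where $K$ is a closed convex cone, and suppose that it has a primal-dual solution. The function $g^*(y)=\langle e,y\rangle$ is separable whatever the cone. We may thus monitor the dual block and leave the projection onto $K$ unchanged.

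Let $\pi_k=e-Ax_{k-1}$ be the constraint violation. Then $\omega(\theta)=\pi_k^i/(1+\theta)$ and $b_k^i=(1-\sigma_k^i)\pi_k^i$. For $k\ge2$ and $\pi_k^i\ne0$, step 2 of Algorithm 1 becomes
$$
\sigma_k^i=\operatorname{proj}_{\left[\frac1{1+\theta_+},\,\frac1{1+\theta_-}\right]}\Big(1-(1-\sigma_{k-1}^i)\,\frac{\pi_{k-1}^i}{\pi_k^i}\Big).
$$
The monitored quantity is the instantaneous rate $\pi_k^i/\pi_{k-1}^i$, a coordinatewise version of the rate estimate of [Fer24]. Theorem 1 applies to all these programs. Theorem 2 applies to every solvable linear program from the first iteration, without any assumption of non-degeneracy or of activity identification.

### 6.2 Denoising and regression

In TV-L1 and TV-L2 denoising, the isotropic total variation is not separable over scalar coordinates, but the data fitting term is. In the square-root Lasso, the Euclidean norm is not separable, but the $\ell_1$ penalty is. In these cases we monitor the primal block, and Theorem 1 applies. Regularized least squares and sparse SVM are separable and piecewise linear-quadratic, so both theorems apply.

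## 7 Conclusion

We have shown that the choice of step sizes alone gives PDHG the orders of convergence of its anchored and restarted variants. A range of relative width $O(h)$ yields exactly the worst-case rate $1/(\sqrt k+hk)$ and the worst-case complexity $\min(\kappa^2,\kappa/h)\log(1/\epsilon)$. Within the usual step size condition, this gain is out of reach both for rules that tune the primal-dual ratio and for predetermined schedules.

Several questions remain open:

- Our results are theoretical and we report no experiments. The constants are too coarse to predict how the rule compares with restarts in practice.
- The rule uses only information local to each coordinate, which suggests combining it with PURE-CD [AFC20]. Lemma 3 would then need a stochastic counterpart.
- When neither $f$ nor $g^*$ is separable, diagonal steps may make the proximal operators expensive. It would be useful to know which coarser block structures still allow acceleration.
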